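# Local Convex Hull: supports whose topology is missed at every small radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

We establish a limit to the topology-preserving properties of the local convex hull estimator. For $k\ge2$, $d\ge k+2$ and any prescribed sequence $R_n\to0$, we construct a closed $\mathcal C^\infty$ manifold of dimension $k$ in $\mathbb R^d$ with the following property. If the observations are i.i.d. with a density bounded above and below then, almost surely for large $n$, the estimator has the wrong homology for all radii $r\le R_n$ at once. At the radii of order $(\ln n/n)^{1/k}$ that give the minimax Hausdorff rate, its second Betti number exceeds $n/(\ln n)^3$. Neither condition on the dimensions can be weakened. For $d\ge4$, the failure at all radii $r\le R_n$ also occurs for a full-dimensional support of positive reach, with a density bounded below but not above.

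**Key Words:** Convex hull, support estimation, manifold estimation, Betti numbers, geometric inference.

**AMS Classification:** 62G05, 62R40, 60D05

## 1 Introduction

Given an i.i.d. sample $\mathcal X_n=\{X_1,\dots,X_n\}$ from a distribution $P_X$ with compact support $S\subset\mathbb R^d$, we would like a single estimator that is close to $S$ and has its topology. Let us compare two methods.

First, the Devroye-Wise estimator $\hat S_r$ [DW80] is the union of the balls of radius $r$ centered at the observations. When $S$ has positive reach and the sample is dense, it has the homotopy type of $S$ for a wide range of radii ([NSW08], [ADF⁺22]). Its Hausdorff error, however, is of order $r$.

Second, the local convex hull, which comes from an idea of [GW04], is

$$\hat H_r=\bigcup_{X\in\mathcal X_n}\mathcal H(\mathcal B(X,r)\cap\mathcal X_n),$$

where $\mathcal H$ denotes the convex hull and $\mathcal B(X,r)$ the closed ball. Aaron [Aar14] (see also [AB16]) studies it when balls roll freely inside and outside $S$ and the density is at least a constant times a power of the distance to the boundary. Theorems 3 and 5 of [Aar14] state that one sequence $r_n$ gives both an error $O(r_n^2)$ and an estimator homeomorphic to $S$. That paper suggests two extensions: to supports of dimension $k<d$, and to weaker shape conditions.

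For closed manifolds, the metric half of the first extension holds. Indeed $\hat H_r$ lies between the $t$-convex hulls of Divol [Div21] for $t=r/2$ and $t=r$. It therefore attains the minimax Hausdorff rate $(\ln n/n)^{2/k}$ for $r=\lambda(\ln n/n)^{1/k}$ with $\lambda$ large. Divol notes that he has no guarantee on the homotopy type. For the related shadows of Rips complexes, there are results on the fundamental group in low dimension ([CdSEG10], [AFV17]) and on limits over all samples and scales [KMM26].

We show that the topological half fails, and that tuning the radius does not repair it. For any sequence $R_n\to0$ there is a smooth two-dimensional sphere in $\mathbb R^4$ such that, almost surely for large $n$, a uniform sample gives the wrong homology for every $r\le R_n$.

The closest construction that we know is in [ADF⁺22], where a chain of local obstructions defeats the union of balls at every radius. We also let different obstructions handle different radii. The samples of [ADF⁺22] are placed by hand, at a Hausdorff distance from the set comparable to its reach. Ours are random and become arbitrarily dense, so that the union of balls succeeds on them.

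In Section 2 we state and prove the lower bounds. They concern manifolds whose dimension and codimension are both at least two, and full-dimensional supports with no inner rolling ball. In Section 3 we check that such an example cannot be a closed smooth curve or hypersurface, and that two radii are enough to recover the homology of a set of positive reach.

**Additional notations.**

We write $d_H$ for the Hausdorff distance, $\beta_j$ for the $j$-th rational Betti number and e.a.s. for "eventually almost surely". The positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $r$. When a finite set $\mathcal X$ and a radius $r$ are fixed, we put $H(X)=\mathcal H(\mathcal B(X,r)\cap\mathcal X)$.

Points of $\mathbb R^{k+2}$ are written $(x,y,m)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^2$, and $\mathbb R^{k+2}$ is identified with $\mathbb R^{k+2}\times\{0\}\subset\mathbb R^d$. The closed $\eta$-neighborhood of $A$ is $A^\eta$. If $A$ is compact and convex and $\eta<s$, a comparison of support functions gives

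$$\mathcal B(q,s)\subset A^\eta\ \Longrightarrow\ \mathcal B(q,s-\eta)\subset A.\tag{1}$$

## 2 Loss of the topology

### 2.1 Shape conditions

**Definition 1.** A *closed $k$-manifold* is a compact connected $\mathcal C^\infty$ submanifold of $\mathbb R^d$, of dimension $k$ and without boundary. A distribution on it is *almost uniform* if its density with respect to the $k$-dimensional volume lies between two positive constants.

**Definition 2.** The *reach* of a compact set $S$ is the supremum of the $s$ such that every point within distance $s$ of $S$ has a unique nearest point in $S$ [Fed59]. The set $S$ is *standard* with respect to $P_X$ if $P_X(\mathcal B(p,s))\ge cs^d$ for all $p\in S$ and $s\le1$.

Positive reach implies that a ball rolls freely outside $S$ [CFP12].

### 2.2 Lower bounds for the Betti numbers

**Theorem 1.** *Let $k\ge2$ and $d\ge k+2$. Let $M\subset\mathbb R^d$ be a closed $k$-manifold and let $R_n\to0$. There exists a closed $k$-manifold $S\subset\mathbb R^d$, diffeomorphic to $M$, with the following property. For every almost uniform distribution on $S$ there are $c,C_0>0$ such that, e.a.s.:*

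*i) for all $0<r\le C_0n^{-1/k}$, we have $\beta_0(\hat H_r)\ge cn$;*

*ii) for all $C_0n^{-1/k}\le r\le R_n$, we have*

$$\beta_2(\hat H_r)\ge\frac{c\,n}{(nr^k)^{2/(k+1)}(\ln r)^2}.$$

*In particular, e.a.s., $\beta_0(\hat H_r)+\beta_2(\hat H_r)\ge n^{1/3}$ for all $r\in(0,R_n]$. If $M$ contains an open piece of a $k$-plane, then $S$ can be taken arbitrarily $\mathcal C^\infty$-close to $M$.*

It follows that no prescribed rate of convergence, however slow, can be guaranteed together with the right topology.

**Corollary 1.** *Let $k,d,M$ be as in Theorem 1 and let $\eta_n\to0$. There exists a closed $k$-manifold $S\subset\mathbb R^d$, diffeomorphic to $M$, such that for every almost uniform distribution on $S$, e.a.s., no $r>0$ satisfies both $d_H(\hat H_r,S)\le\eta_n$ and $\beta_j(\hat H_r)=\beta_j(S)$ for all $j$.*

The next result is in the full-dimensional setting of [Aar14]. It shows that the inner rolling ball cannot be dropped from Theorem 5 of that paper, even if the outer one is strengthened to positive reach and the radius is tuned again.

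**Theorem 2.** *Let $d\ge4$ and $R_n\to0$. There exists a density on $\mathbb R^d$, bounded below by a positive constant on its support $S$, such that:*

*a) $S$ is homeomorphic to a closed $d$-ball, has positive reach and is standard;*

*b) the bounds i) and ii) of Theorem 1 hold e.a.s., with $k=d-2$.*

**Remarks:**

1) The bounds hold for all radii on the same event, so they apply to any data-driven radius $\hat r_n\le R_n$.

2) We may always enlarge $R_n$ so that $R_n\ge1/\ln(n+1)$. For every $\lambda>0$ and $r=\lambda(\ln n/n)^{1/k}$, point ii) then gives $\beta_2(\hat H_r)\ge n/(\ln n)^3$ e.a.s.

3) The supports depend on the sequence $(R_n)$, but not on $n$. The density of Theorem 2 is unbounded. Our constants are extremely poor, so the statements are purely asymptotic.

The cycles are counted as follows.

**Definition 3.** Four distinct points $O_0,O_1,O_2,O_3$ of a finite set $\mathcal X$ form a *hollow quadruple* at radius $r$ if:

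- a) $H(O_0)\cap H(O_i)\cap H(O_j)\ne\emptyset$ for $1\le i<j\le3$;
- b) $I=H(O_1)\cap H(O_2)\cap H(O_3)\neq\emptyset$;
- c) $I\cap H(X)=\emptyset$ for all $X\in\mathcal X\setminus\{O_1,O_2,O_3\}$.

**Lemma 1.** *If $\mathcal X_n$ contains $N$ disjoint hollow quadruples at radius $r$, then $\beta_2(\hat H_r)\ge N$.*

*Proof.* A finite union of convex polytopes is homotopy equivalent to its nerve, the simplicial complex of the subfamilies that have a common point [Bjö95]. By a) and b), the boundary of $[O_0,O_1,O_2,O_3]$ is a 2-cycle of the nerve of the $H(X)$. By c), the triangle $[O_1,O_2,O_3]$ lies in no 3-simplex, so its indicator is a 2-cocycle. The pairing matrix of these $N$ cycles and $N$ cocycles is the identity. □

Section 2.3 describes a finite pattern of observations that forces a hollow quadruple. Section 2.4 shows that the pattern occurs many times at every radius, and Section 2.5 completes the proofs.

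### 2.3 A pattern that creates a cycle

We bend $\mathbb R^k$ very slightly in two normal directions. Three almost tangent balls have hulls whose projections on $\mathbb R^k$ overlap. The first normal coordinate keeps these hulls from having a common point unless the second one is comparatively large. Such heights are reached only by using an observation at distance almost $2r$, and the pattern ensures that no fourth ball can do this.

**The bending.** Let $\chi_-,\chi_0,\chi_+:\mathbb R\to[0,1]$ be smooth cutoffs for the intervals $[-6,-3]$, $[-2,-1]$ and $[1,2]$ respectively. Each equals $1$ within distance $1/5$ of its interval and $0$ beyond distance $2/5$, so their supports are disjoint. For $K>0$ put

$$g_-=\chi_-e^{-Kx/3},\qquad g_0=\chi_0e^{-Kx},\qquad g_+=\chi_+e^{Kx},$$

$$G(x)=\big(g_0(x)+xg_+(x),\ g_+(x)+g_-(x)\big).$$

Both coordinates of $G$ are nonnegative, and $G$ vanishes outside $[-7,3]$.

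**The coordinates.** Let $L=10^5$ and $\theta_0=10^{-7}$. For $r\in[1,2]$ and $0<\theta\le\theta_0$, define affine functions $u_{-2},\dots,u_2$ and $v=(v_1,\dots,v_{k-1})$ on the whole of $\mathbb R^{k+2}$ by

$$x=r\Big(j-1+\frac{\theta^2}2(u_j+3000)\Big),\qquad y=r\theta v.$$

The five boxes $Q_j=\{|u_j|\le L,\ \|v\|\le L\}$ are disjoint. They have the parabolic proportions of the tangent cylinders of [Aar14].

**The pattern.** It consists of the following points, given in the coordinates $(u_j,v_1)$ of their box.

| Box | Points |
|---|---|
| $Q_{-2}$ | $z_3=(300,0)$ |
| $Q_{-1}$ | $O_3=(100,0)$ |
| $Q_0$ | $p_1=(10,-1)$, $p_2=(90,-1)$, $p_3=(70,8)$, $p_4=(110,1)$, $p_5=(-10,1)$, $p_6=(-10,9)$, $O_0=(-100,0)$ |
| $Q_1$ | $O_1=(2,0)$, $O_2=(-2500,50)$ |
| $Q_2$ | $z_1=(-5100,0)$, $z_2=(-5200,0)$ |

When $k\ge3$, let $\Sigma$ be the vertex set of a simplex in the unit ball of $\mathbb R^{k-2}$ that has $0$ in its interior. Each of $p_1,\dots,p_6$ then stands for the cluster $\{p_i\}\times\Sigma$, and a statement about $p_i$ concerns all the points of that cluster. The other points are completed by zeros.

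The triangles $p_1p_2p_3$, $p_4p_5p_6$ and $p_1p_2p_6$ cross the line $v_1=2$ along $[30,250/3]$, $[-10,95]$ and $[4,60]$ respectively. So $p_0=(40,2,0,\dots,0)$ is interior to the three corresponding convex hulls in $\mathbb R^k$. Fix $\delta=\delta(k)\in(0,10^{-3}]$ such that these hulls contain $\mathcal B(p_0,2\delta)$ and the points of the pattern in each box are more than $2\delta$ apart.

**Definition 4.** A finite set $\mathcal X$ *displays the pattern* for $(r,\theta)$ if, for each $j$, the set $\mathcal X\cap Q_j$ consists of exactly one point within distance $\delta$ of each point of the pattern in $Q_j$, distances being measured in the coordinates $(u_j,v)$. We then give these points of $\mathcal X$ the names in the table.

**Lemma 2.** *For every $\theta_*\in(0,\theta_0]$ there exist $K,\varepsilon_*>0$ with the following property. Let $0<\varepsilon\le\varepsilon_*$, $r\in[1,2]$ and $\theta\in[\theta_*,\theta_0]$. Let $\mathcal X\subset\mathbb R^{k+2}$ be a finite set whose points all satisfy*

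$$\|m-\varepsilon G(x)\|\le\varepsilon.\tag{2}$$

*If $\mathcal X$ displays the pattern for $(r,\theta)$, then $O_0,O_1,O_2,O_3$ form a hollow quadruple at radius $r$.*

*Proof.* Put $\Lambda=e^{Kr\theta^2/2}$ and $U=e^{Kr}\Lambda^{-3000}\ge1$. Since $\Lambda\ge e^{K\theta_*^2/2}$, the choice of $K$ makes $\Lambda$ as large as we wish, uniformly in $r$ and $\theta$. Once $K$ is chosen we take $\varepsilon_*=\theta_*/(2+2\sup\|G\|)$, so that $\|m-m'\|\le\theta$ for any two points of $\mathcal X$.

The following identities hold everywhere:

$$e^{-Kx}=U\Lambda^{-u_0},\qquad e^{Kx}=U\Lambda^{u_2+6000},\qquad e^{-Kx/3}=U\Lambda^{2000-u_{-2}/3}.\tag{3}$$

We write $(w,t)=m/(\varepsilon U)$. On $\mathcal X$, this vector is within distance $1$ of $G(x)/U$.

For any $X,X'\in\mathbb R^{k+2}$ and $-2\le j\le1$, put $D=u_{j+1}(X')-u_j(X)$ and

$$\Delta_j(X,X')=D+\|v(X')-v(X)\|^2 .$$

A direct expansion gives

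$$\frac{\|X-X'\|^2-r^2}{r^2\theta^2}=\Delta_j(X,X')+\frac{\theta^2D^2}4+\frac{\|m-m'\|^2}{r^2\theta^2}.$$

Hence, wherever the two points are,

$$\|X-X'\|\le r\ \Longrightarrow\ \Delta_j(X,X')\le0.\tag{4}$$

Conversely, if $X\in\mathcal X\cap Q_j$, $X'\in\mathcal X\cap Q_{j+1}$ and $\Delta_j(X,X')\le-2$, then $\|X-X'\|\le r$, because each of the last two terms is at most $1$.

**Condition a).** At the exact planar positions, with each pair ordered by increasing box index, $\Delta$ takes the following values.

| Center | Points | Values of $\Delta$ |
|---|---|---|
| $O_1$ | $p_1,p_2,p_3,z_1,z_2$ | $-7,\ -87,\ -4,\ -5102,\ -5202$ |
| $O_2$ | $p_3,p_4,p_5,p_6,z_1,z_2$ | $-806,\ -209,\ -89,\ -809,\ -100,\ -200$ |
| $O_3$ | $p_1,p_2,p_6,O_0,z_3$ | $-89,\ -9,\ -29,\ -200,\ -200$ |

The set $\Sigma$ adds between $0$ and $1$ to each value, and displacements of size $\delta$ change it by less than $1$. So each $\mathcal B(O_i,r)$ contains the points of its row. On the other hand, the values for $O_3$ with $p_3$ and $p_4$ are $34$ and $11$. By (4), $p_3$ and $p_4$ are outside $\mathcal B(O_3,r)$.

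All of $p_1,\dots,p_6$ are within distance $1$ of $O_0$. The points $p_3$, $p_1$ and $p_6$ therefore give a) for the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$.

**Condition b).** In this step we use the affine coordinates $(u_0,v,\Lambda^{-50}w,\Lambda^{-50}t)$, and the constants depend only on $k$.

By (3), the last two coordinates of $p_1,\dots,p_6$ are $O(\Lambda^{-39})$. By (1) and the choice of $\delta$, each of $H(O_1)$, $H(O_2)$, $H(O_3)$ contains, for every $p\in\mathcal B(p_0,\delta)$, a point within $O(\Lambda^{-39})$ of $(p,0)$.

At the four points $z_1,z_2,O_0,z_3$, formula (3) gives $G/U=\Lambda^ae$, with an exponent $a\ge99$ and with $e$ equal respectively to

$$e_1=(x(z_1),1),\qquad e_2=(x(z_2),1),\qquad e_3=(1,0),\qquad e_4=(0,1).$$

The coordinates $(u_0,v)$ of these points are $O(\theta^{-2})$. Take one of the three hulls and one of the four points in its row of the last table. Give the weight $\Lambda^{50-a}$ to this point and the remaining weight to the point of the hull found near $(p_0,0)$. The result is a point of the hull within $O(\theta^{-2}\Lambda^{-39})$ of $(p_0,e)$.

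Let

$$A_{ij}=\mathcal H\Big((\mathcal B(p_0,\delta)\times\{0\})\cup\{(p_0,e_i),(p_0,e_j)\}\Big).$$

With $\eta=C\theta^{-2}\Lambda^{-39}$, we have shown that

$$A_{12}\subset H(O_1)^\eta\cap H(O_2)^\eta,\qquad A_{34}\subset H(O_3)^\eta.$$

The set $A_{ij}$ contains every $(p,\alpha e_i+\alpha'e_j)$ with $\|p-p_0\|\le\delta/2$, $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1/2$. Moreover $x(z_1),x(z_2)\in[0.8,2.2]$ and $|\det(e_1,e_2)|=|x(z_1)-x(z_2)|\ge\theta^2$. So $A_{12}$ and $A_{34}$ both contain a ball of radius $c\theta^2$ centered at

$$q^*=\big(p_0,\ (e_1+e_2)/20\big).$$

For $K$ large enough we have $\eta<c\theta^2$, and (1) gives $q^*\in I$.

**Condition c).** Let $q\in I$. We first prove that $t(q)>2$.

Applying (4) to $(q,O_1)$ and $(O_3,q)$ gives

$$1\le u_0(q)\le101,\qquad\|v(q)\|\le10.\tag{5}$$

Applying it to $(q,O_2)$ gives $u_0(q)\ge-2500-\delta+(50-\delta-v_1(q))^2$. So the affine function $\ell=u_0+100v_1$ satisfies $\ell(q)\ge-1$.

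Now let $X\in\mathcal X\cap\mathcal B(O_3,r)$. By (4), $u_0(X)+\|v(X)-v(O_3)\|^2\le101$. If $X\notin Q_0$, this forces $u_0(X)<-L$, and then

$$\ell(X)\le u_0(X)+100\sqrt{101-u_0(X)}+1\le-9.$$

If $X\in Q_0$, there are two possibilities. Either $X$ is one of $p_1,p_2,O_0$, and $\ell(X)\le-9$. Or it is one of $p_5,p_6$, and $\ell(X)\le891$.

Write $q$ as a convex combination of $\mathcal X\cap\mathcal B(O_3,r)$. Since $\ell(q)\ge-1$, the points $p_5$ and $p_6$ carry a total weight of at least $8/900>1/200$. At these points $g_0/U\ge\Lambda^9$. As $G$ has nonnegative coordinates,

$$w(q)\ge\Lambda^9/200-1.$$

Every point of $\mathcal X\cap\mathcal B(O_1,r)$ has $u_0\ge1$, hence $g_0\le U$. Since $xg_+\le3g_+$, such a point satisfies $w-3t\le g_0/U+4\le5$. By convexity $w(q)-3t(q)\le5$, and so $t(q)>2$ as soon as $\Lambda\ge3$.

Suppose now that $q\in H(X)$ for some $X\in\mathcal X$. Then $\|q-X\|\le r$, and some $X'\in\mathcal X\cap\mathcal B(X,r)$ has $t(X')>2$. At $X'$, one of $g_+$ and $g_-$ exceeds $U$, because their supports are disjoint.

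*First case: $g_+>U$.* By (3), $u_2(X')>-6000$. Applying (4) to $(X,X')$ and $(q,X)$, and using (5), we get

$$u_1(X)>-6000,\qquad u_1(X)+\|v(X)-v(q)\|^2\le101.$$

So $X\in Q_1$, that is, $X\in\{O_1,O_2\}$.

*Second case: $g_->U$.* By (3), $u_{-2}(X')<6000$. Applying (4) to $(X',X)$ and $(X,q)$, we get

$$1+\|v(X)-v(q)\|^2\le u_{-1}(X)<6000.$$

So $X\in Q_{-1}$, that is, $X=O_3$. □

### 2.4 Occurrences of the pattern

One bending $G$ serves all radii in $[1,2]$ and all $\theta\in[\theta_*,\theta_0]$. Since $R_n\to0$, each dyadic range of radii matters for only finitely many $n$. One bending per dyadic range will therefore be enough.

For $i\ge1$ let

$$n_i=\max\big(\{1\}\cup\{n:R_n\ge2^{-i}\}\big).$$

Let $G_i$ and $\varepsilon_i$ be given by Lemma 2 for $\theta_*=\min(\theta_0,1/n_i)$. In $J_i=[1/(i+1),1/i]$ we place $\lfloor2^i/(20i(i+1))\rfloor$ non-overlapping intervals of length $20\cdot2^{-i}$, with midpoints $x_{i,l}$. We define

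$$\Gamma(x)=\sum_{i\ge1}\ \sum_l2^{-i}\varepsilon_i\,G_i\big(2^i(x-x_{i,l})\big).$$

Lemma 2 allows us to decrease the $\varepsilon_i$. We do so until the $i$-th inner sum has $\mathcal C^i$ norm at most $2^{-i-2}$. Then $\Gamma$ is $\mathcal C^\infty$ on $\mathbb R$, vanishes outside $[0,1]$ and satisfies $\|\Gamma\|\le1/4$. Decreasing them further makes $\Gamma$ arbitrarily $\mathcal C^\infty$-small.

We also fix a $\mathcal C^\infty$ function $\sigma:\mathbb R\to[0,1/4]$ with $\sigma(0)=0$ and $0<\sigma\le2^{-i}\varepsilon_i$ on each $J_i$. A sum of bump functions with small enough coefficients will do. Let

$$\mathcal T=\{(x,y,m):(x,y)\in[0,1]^k,\ \|m-\Gamma(x)\|\le\sigma(x)\},\qquad W=[0,1]^k\times[-1,1]^{d-k}.$$

**Lemma 3.** *Assume that the restriction of $P_X$ to $W$ is carried by $\mathcal T$, and that the projection of this restriction on $[0,1]^k$ has a density between two positive constants. Then the bounds i) and ii) of Theorem 1 hold e.a.s.*

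*Proof.* We use the following form of Poissonization. Suppose that $N$ events are independent, each with probability at least $\kappa$, for a Poisson process of intensity $nP_X$. This process has exactly $n$ points with probability at least $1/(3\sqrt n)$, and it is then distributed as $\mathcal X_n$. Chernoff's bound gives

$$P(\text{fewer than }\kappa N/2\text{ of the events hold for }\mathcal X_n)\le3\sqrt n\,e^{-\kappa N/8}.\tag{6}$$

Let $C_0=2\theta_0^{-(k+1)/k}$ and let $n$ be large.

**Point i).** Put $s=C_0n^{-1/k}$ and take $N\ge cn$ disjoint cubes of side $4s$ in $[1/3,2/3]^k$. For each cube, consider the event that exactly one observation of $W$ projects into it, and that this projection lies in the concentric cube of side $s$. For the Poisson process these events are independent, with probabilities bounded below.

On such an event, the observation is more than $s$ away from all the others. It is then a connected component of $\hat H_r$ for every $r\le s$. We conclude with (6) and the Borel-Cantelli lemma.

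**Point ii), on a grid of radii.** Consider the radii $s=2^{-i}(1+h/n^3)$, with $i\ge1$ and $0\le h<n^3$ integers, that lie in $[C_0n^{-1/k}/2,R_n]$. There are $O(n^3\ln n)$ of them. For such an $s$ put

$$\theta=(ns^k)^{-1/(k+1)}.$$

We have $1/n\le\theta\le\theta_0$ and $n\le n_i$, so $\theta$ is in the range allowed for $G_i$.

Choose a $5Ls\theta$-separated subset of $[1/3,2/3]^{k-1}$ with at least $c(s\theta)^{1-k}$ points. A *site* is a point $(x_{i,l},y_0,0)$ with $y_0$ in this subset. The number of sites satisfies

$$N\ge\frac{c\,s^{-k}\theta^{1-k}}{(\ln s)^2}=\frac{c\,n\theta^2}{(\ln s)^2}\ge n^{1/3}.\tag{7}$$

The last inequality holds because $n\theta^2=n^{(k-1)/(k+1)}s^{-2k/(k+1)}$ and $s\le R_n\to0$.

At a given site, move the origin to the site, dilate by $2^i$, and use the coordinates $(u_j,v)$ for $(2^is,\theta)$. Call the site *good* if the observations of $W$ display the pattern with $\delta/2$ and $2L$ in place of $\delta$ and $L$.

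The enlarged boxes of all the sites are disjoint. In the original scale,

$$dx\,dy=\tfrac12s^k\theta^{k+1}\,du_j\,dv=\frac{du_j\,dv}{2n}.$$

So, in the coordinates $(u_j,v)$, the Poisson intensity in each box lies between two constants. The sites are therefore good independently, each with probability at least some $\kappa>0$ that depends on neither $n$ nor $s$. By (6), (7), a union bound and the Borel-Cantelli lemma, e.a.s. every radius of the grid has at least $\kappa N/2$ good sites.

**Point ii), for all radii.** Let $r\in[C_0n^{-1/k},R_n]$. There is a radius $s$ of the grid, with index $i$, such that $s\le r\le s(1+n^{-3})$ and $2^ir\in[1,2]$. Consider a good site for $s$, in the dilated coordinates.

Replace $2^is$ by $2^ir$ and keep $\theta$. On the old and the new boxes, this changes $(u_j,v)$ by $O(\theta^{-2}n^{-3})=O(1/n)$. So the observations of $W$ display the pattern for $(2^ir,\theta)$.

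The observations in the ball $\mathcal B(0,10)$ around the site all come from $W$. They include those of the pattern, and they satisfy (2) for $G_i$ and $\varepsilon_i$, since $\sigma\le2^{-i}\varepsilon_i$ on $J_i$. Lemma 2 gives a hollow quadruple of this subsample.

The set $I$ and the point $O_0$ lie in $\mathcal B(0,3)$, and a local hull that meets $\mathcal B(0,3)$ involves only observations of $\mathcal B(0,7)$. So the quadruple is hollow for the whole sample. Different sites give disjoint quadruples, and ii) follows from Lemma 1 and (7). □

### 2.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Near one of its points, $M$ is a graph over its tangent space. Multiplying the graph function by a cutoff flattens a small piece of $M$ and does not change the diffeomorphism type. This step is not needed if $M$ already has a flat piece. After a similarity, which multiplies the radii by a constant, we may assume that

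$$M\cap[-3,3]^d=[-3,3]^k\times\{0\}.$$

Let $\psi:\mathbb R^{k-1}\to[0,1]$ be smooth, equal to $1$ on $[0,1]^{k-1}$ and supported in $(-2,2)^{k-1}$. We obtain $S$ by replacing the flat piece with the graph $m=\psi(y)\Gamma(x)$. Every almost uniform distribution on $S$ satisfies the assumptions of Lemma 3, which gives i) and ii). The bound $n^{1/3}$ follows as in (7). The last assertion holds because $\Gamma$ can be taken arbitrarily $\mathcal C^\infty$-small. □

*Proof of Corollary 1.* Apply Theorem 1 with $R_n=\max(\eta_n^{1/3},1/\ln(n+1))$. E.a.s., the radii $r\le R_n$ give the wrong Betti numbers.

Let $p$ be a point of $S$ farthest from the origin. Near $p$, $S$ is the graph of a smooth map over its tangent space, and the component of this map along $p/\|p\|$ has a negative definite Hessian. So the midpoint of two points $X,X'\in S$ in a small neighborhood of $p$ is at distance at least $c\|X-X'\|^2$ from $S$.

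The usual covering argument gives $d_H(\mathcal X_n,S)=O((\ln n/n)^{1/k})=o(R_n)$ almost surely. So e.a.s. this neighborhood contains two observations at a distance between $R_n/2$ and $R_n$. Their midpoint lies in $\hat H_r$ for every $r\ge R_n$. For these radii, $d_H(\hat H_r,S)\ge cR_n^2>\eta_n$ when $n$ is large. □

*Proof of Theorem 2.* Take $k=d-2$ and $S=\mathcal T$. Let $P_X$ be the image of the uniform distribution on the convex body $[0,1]^k\times\mathcal B(0,1)\subset\mathbb R^k\times\mathbb R^2$ under

$$\Psi(x,y,e)=(x,y,\Gamma(x)+\sigma(x)e).$$

Its support is $S$ and its density is $1/(\pi\sigma(x)^2)\ge1$. Since $\Psi$ is Lipschitz, $S$ is standard. The map $(x,y,xe)\mapsto\Psi(x,y,e)$ is a homeomorphism from the convex body $\{(x,y,m):(x,y)\in[0,1]^k,\ \|m\|\le x\}$ onto $S$. That $S$ has positive reach is checked in Appendix A.1. Point b) follows from Lemma 3. □

## 3 Cases where the topology is preserved

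The results of this section are deterministic. We assume $\mathcal X_n\subset S$, put $\rho=d_H(\mathcal X_n,S)$, and write $\pi_S$ for the nearest point projection. This map is continuous at distances smaller than the reach [Fed59, Theorem 4.8].

The first result shows that the two conditions on the dimensions in Theorem 1 are necessary.

**Theorem 3.** *Let $S\subset\mathbb R^d$ be a closed $k$-manifold with $k=1$ or $k=d-1\ge1$. There exists $r_0>0$ such that $\pi_S:\hat H_r\to S$ is a homotopy equivalence whenever $200\rho\le r\le r_0$.*

The proof, in Appendix A.2, combines two known ideas: the study of the normal fibers ([Aar14], [ACDL24]) and the use of a Delaunay simplex in a tangent space [Div21].

The second result shows that the obstruction is tied to the use of a single radius. It is the usual two-scale argument, as in [CO08] and [KMM26].

**Property 1.** *If $S$ is compact with reach at least $\tau$, and $2\rho<r<\tau/3$, then the image of the homology of $\hat H_r$ in that of $\hat H_{3r}$ is isomorphic to the homology of $S$.*

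*Proof.* Let $(\phi_X)$ be a partition of unity on $S$ subordinate to the open balls of radius $r/2$ centered at the observations, and put $b(p)=\sum_X\phi_X(p)X$. The observations used in $b(p)$ are within $r$ of one another, so $b$ maps $S$ into $\hat H_r$. Projecting the segments $[p,b(p)]$ shows that $\pi_S\circ b$ is homotopic to the identity.

If $q\in H(X)$, then $\|\pi_S(q)-X\|\le2r$. So the segment $[q,b(\pi_S(q))]$ lies in $\mathcal H(\mathcal B(X,3r)\cap\mathcal X_n)$. The inclusion $\iota:\hat H_r\to\hat H_{3r}$ is thus homotopic to $\iota\circ b\circ\pi_S$. In homology, $\iota$ has the same image as $\iota\circ b$, and $\iota\circ b$ has the left inverse $\pi_S$. □

## 4 Conclusion and further work

The local convex hull gives both the minimax rate and the right homotopy type on closed smooth curves and hypersurfaces. For every other dimension $2\le k\le d-2$, there are smooth supports on which it cannot combine a prescribed rate with the right homology, although the Devroye-Wise estimator recovers their homotopy type.

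Our manifolds depend on the sequence $(R_n)$ and contain flat pieces. We do not know whether one manifold can defeat all the radii below a fixed constant, or whether the failure occurs on analytic or generic manifolds. We also leave open whether Theorem 2 holds with a bounded density.

## A Appendix

### A.1 Reach of the set $\mathcal T$

By [Fed59, Theorem 4.18], a closed set has positive reach if there is a constant $C$ such that, for any two of its points $a,b$, the vector $b-a$ is within $C\|b-a\|^2$ of the tangent cone at $a$.

Let $a=\Psi(x,y,e)$ and $b=\Psi(x',y',e')$. For $s\in(0,1)$, put $(x_s,y_s)=(1-s)(x,y)+s(x',y')$ and choose $e_s\in\mathcal B(0,1)$ such that

$$\big((1-s)\sigma(x)+s\sigma(x')\big)e_s=(1-s)\sigma(x)e+s\sigma(x')e'.$$

The point $a_s=\Psi(x_s,y_s,e_s)$ is in $\mathcal T$. Since $\Gamma''$ and $\sigma''$ are bounded on $[0,1]$,

$$\|a_s-(1-s)a-sb\|\le Cs|x-x'|^2.$$

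Any limit point of $(a_s-a)/s$ as $s\to0$ is therefore a tangent vector at $a$ within $C\|b-a\|^2$ of $b-a$. □

### A.2 Proof of Theorem 3

We use the following consequence of the theorems of Smale [Sma57] and Whitehead. A continuous map from a compact polyhedron to a closed smooth manifold is a homotopy equivalence if all its fibers are nonempty contractible polyhedra.

Take a point of $S$ as origin. Let $T$ be its tangent space, and write $\bar X$ for the orthogonal projection of $X$ on $T$. For $r_0$ small enough, uniformly in the chosen point, the following hold for $r\le r_0$:

- $10r$ is smaller than the reach;
- $S$ contains the graph of a map $T\cap\mathcal B(0,10r)\to T^\perp$ of norm at most $r/1000$, and this graph contains $S\cap\mathcal B(0,10r)$;
- the sets $S\cap\mathcal B(X,r)$, $X\in S$, are connected.

In particular, for each $\xi\in T\cap\mathcal B(0,10r)$ there is an observation $Y$ with

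$$\|\bar Y-\xi\|\le\rho,\qquad\|Y-\xi\|\le\rho+r/1000.\tag{8}$$

The fiber over $0$ is the polyhedron

$$F=\bigcup_{O\in\mathcal X_n,\ \|O\|\le2r}H(O)\cap T^\perp.$$

Choose an observation $O_*$ with $\|O_*\|\le\rho$. Then $H(O_*)$ contains $\mathcal X_n\cap\mathcal B(0,3r/4)$. Applying (8) to all $\xi$ of norm $2\rho$ shows that no hyperplane of $T$ separates $0$ from the projection of $H(O_*)$. So $H(O_*)\cap T^\perp\ne\emptyset$.

**First case: $k=1$.** Identify $T$ with $\mathbb R$. Among the observations in $\mathcal B(0,10r)$, let $X_+$ have the smallest nonnegative projection and $X_-$ the largest nonpositive one. If $\|O\|\le2r$ and $H(O)$ meets $T^\perp$, then the arc $S\cap\mathcal B(O,r)$ contains observations with nonnegative and with nonpositive projections. It thus contains $X_-$ and $X_+$. All the nonempty convex pieces of $F$ therefore contain the point $[X_-,X_+]\cap T^\perp$, and $F$ is star-shaped.

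**Second case: $k=d-1$.** Suppose that $\|O\|\le2r$ and that $H(O)$ meets $T^\perp$. Let $A=\mathcal X_n\cap\mathcal B(O,r)$. Among the probability vectors $\lambda$ on $A$ with $\sum\lambda_X\bar X=0$, choose one that minimizes $\sum\lambda_X\|\bar X\|^2$. By linear programming duality, there are $z\in T$ and $R\ge0$ such that $\|\bar X-z\|\ge R$ on $A$, with equality on the support of $\lambda$.

Assume that two points $X,X'$ of this support satisfy $\|\bar X-\bar X'\|\ge r/2$. Then $R\ge r/4$, and their midpoint $\mu$ satisfies

$$\|\mu-O\|\le r-r/32,\qquad\|\mu-\bar\mu\|\le r/1000,\qquad\|\bar\mu-z\|\le R.$$

Choose $\xi\in T$ with $\|\xi-\bar\mu\|\le2\rho$ and $\|\xi-z\|\le R-2\rho$, and let $Y$ be given by (8). Then

$$\|Y-O\|\le r-r/32+3\rho+r/500\le r.$$

So $Y\in A$, while $\|\bar Y-z\|<R$. This is a contradiction.

The projected support of $\lambda$ thus has diameter less than $r/2$. Since its convex hull contains $0$, the support lies in $\mathcal B(0,3r/4)$, and $\sum\lambda_XX\in H(O)\cap H(O_*)\cap T^\perp$. Every nonempty piece of $F$ therefore meets the piece of $O_*$. So $F$ is a connected compact subset of a line, that is, a segment or a point. □
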